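\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb}
\usepackage[round]{natbib}
\usepackage{tikz}

\newtheorem{lmm}{Lemma}
\newtheorem{crl}{Corollary}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{xmp}{Example}
\newtheorem{dfn}{Definition}

\newcommand{\G}{\mathcal{G}}
\newcommand{\bs}[1]{\mathbf{#1}}
\newcommand{\PA}{\mathbf{PA}}
\newcommand{\pa}{\mathbf{pa}}
\newcommand{\FA}{\mathbf{FA}}
\newcommand{\fa}{\mathbf{fa}}
\newcommand{\HM}{\mathbf{HM}}
\newcommand{\MM}{\mathbf{M}}
\newcommand{\CM}{\mathbf{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\title[Bayesian Network Models under Selection]{Characterising Bayesian Network Models under Selection at Known and Unknown Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A selection-biased sample carries no trace of values that are never selected, but the selected fraction of the population is often known. In this work, Bayesian network (BN) models under selection are characterised when the state spaces of the population are left unspecified. For every directed acyclic graph (DAG) without hidden nodes and every selection rate, necessary and sufficient conditions are given for a distribution, categorical or continuous, to be in the model. Apart from conditional independences and a support condition, they form one family of entropy inequalities, indexed by no-signalling boxes. When the rate is unknown, every categorical BN model under both selection and marginalisation is shown to be a hierarchical model followed by the model of a marginal DAG (mDAG). This yields all of its equality constraints and reduces observational equivalence to that of mDAGs. In contrast, the model at any known rate, however small, determines the Markov equivalence class of a fully observed population DAG; this is extended to a large class of DAGs with hidden nodes. Finally, the extra constraints that come from knowing that the variables have $k$ levels are shown to be undetectable until the sample size is about $k\log k$.
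\end{abstract}

\maketitle

\section{Introduction}

Who takes part in a study is seldom independent of what the study measures. Volunteers, patients and survey respondents are drawn from a distribution that has been conditioned on an inclusion event, and this conditioning creates dependence \citep{berkson}. How much it can create depends on the probability of the event, which we call the \emph{selection rate}.

\begin{xmp}
Two traits are independent in a population, and both affect participation in a survey. Among the participants they are jointly Gaussian with correlation $r$. If the response rate is unknown, every $r\in(-1,1)$ is possible. If half of the population responds, then $|r|\le 3/5$, and this bound is attained (see Example~\ref{xmp:gauss}).
\end{xmp}

Learning causal structure from such data requires knowing which distributions a \emph{Bayesian network} (BN) can produce under selection. The conditional-independence (CI) constraints are represented by maximal ancestral graphs \citep{rs} and exploited by the FCI algorithm \citep{zhang}. Under marginalisation alone, much more is known. The model is represented by a \emph{marginal directed acyclic graph} (mDAG) \citep{evans16}, and its equality constraints are those of the \emph{nested Markov model} \citep{nested,evans18}.

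The corresponding theory for selection is incomplete. \citet{lauritzen} obtained every hierarchical model by selection, and \citet{ed} found constraints that are not factorisations. \citet{ae} reduced the problem to the ancestors of the selection nodes, placed the model inside a hierarchical model, and computed a further constraint, a resultant of degree eight, in a binary example. They asked for a characterisation of the constraints, an interpretation of them, a graphical representation unified with mDAGs, and the equivalence classes of the unified graphs. \citet{carey} settled equivalence under interventions for directed acyclic graphs (DAGs) with hidden and selection nodes. For passive observations they gave sufficient conditions.

In this work, the four questions are answered for models in which the state spaces of the population are not specified. This is the usual convention for hidden variables, and it is natural under selection, since the data do not reveal which values occur only among the unselected. Theorem~\ref{thm:main} gives all constraints at every selection rate when there are no hidden nodes. Theorems~\ref{thm:hidden} and~\ref{thm:equiv} give the unified graph and its equivalence classes, relative to those of mDAGs, when the rate is unknown. Theorems~\ref{thm:repeat} and~\ref{thm:rate} show that structure erased by selection at an unknown rate is retained at every known rate. If the levels are finite and known, the model can be smaller, as the resultant shows. That model is not characterised exactly here, but Theorem~\ref{thm:levels} gives its log-convex hull and a sharp order for the sample size needed to detect the difference.

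Several ideas are borrowed. Rejecting through a spare outcome is the device behind the detection loophole \citep{pearle}. The entropy functional in Theorem~\ref{thm:main} and its link with geometric programming appear in bounds on partition functions \citep{gja,gjb}. For two independent categorical variables, the formula for the largest rate is a limiting case of one of \citet{lp}. For categorical variables and unknown rate, the support and factorisation conditions are those of \citet{gms}. The proof of Theorem~\ref{thm:repeat} combines the second-moment argument of \citet{nw} with a conditioning step from parallel repetition \citep{raz,bvy}. The proofs are collected in the appendix.

\section{Background}

Bold letters denote sets of variables and lowercase letters denote values. Throughout, $\G$ is a DAG over disjoint sets $\bs O$, $\bs H$ and $\bs S$ of \emph{observed}, \emph{hidden} and \emph{selection} nodes. Selection nodes are binary sinks, and an individual is selected when all of them equal $1$. Taking them to be sinks changes neither the selected distribution nor the rate \citep[proof of Lemma~3]{ae}. A DAG without selection is treated as having one isolated selection node. The induced subgraph over $\bs O\cup\bs H$ is denoted by $\G^-$.

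We write $\bs A$ and $\bs U$ for the observed and the hidden ancestors of $\bs S$, and $\PA(X)$ for the parents of $X$. The \emph{family} $\FA(X)$ is $\{X\}\cup\PA(X)$ for $X\notin\bs S$, and $\PA(X)$ for $X\in\bs S$. The families of the nodes in $\bs A\cup\bs U\cup\bs S$ are called \emph{ancestral}.

\begin{dfn}[Models under selection]
A \emph{population} for $\G$ assigns to each $X\in\bs O\cup\bs H$ a reference probability measure $\lambda_X$ on $\mathbb R$ and a conditional density $q(x\mid\pa(X))$ with respect to it. To each $S\in\bs S$ it assigns a probability $q(S=1\mid\pa(S))$. Its \emph{rate} is $Q(\bs S=1)$, where $Q$ is the resulting joint distribution. For $0<\rho\le1$, the model $\MM_\rho(\G)$ consists of the distributions of $\bs O$ given $\bs S=1$ in populations of rate at least $\rho$. The model $\CM_\rho(\G)$ is defined in the same way using \emph{categorical} populations, in which each $\lambda_X$ has finite support. The models at an unknown rate are $\MM(\G)=\bigcup_\rho\MM_\rho(\G)$ and $\CM(\G)=\bigcup_\rho\CM_\rho(\G)$.
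\end{dfn}

The reference measures are not fixed in advance. They may be replaced by equivalent $\sigma$-finite measures, such as Lebesgue or counting measure. Levels may be relabelled, so tuples can serve as levels. By scaling one selection probability, the rate can be made exactly $\rho$.

A \emph{box} is a product of finite sets of levels, and a categorical distribution is \emph{positive} if its support is a box. A \emph{complex} is a nonempty collection of sets of nodes, called \emph{faces}, that is closed under taking subsets. The \emph{hierarchical model} $\HM(\Delta)$ consists of the categorical distributions over the nodes of $\Delta$ that are products of nonnegative functions of the faces.

Three facts about the \emph{marginal model} $\CM(\G^-)$ will be used.
\begin{enumerate}
\item[(F1)] The model is unchanged when $\G^-$ is replaced by the canonical DAG of its mDAG, whose hidden nodes are sources \citep{evans16}. The \emph{districts} are the classes of observed nodes connected through shared hidden parents in that DAG. Let $\bs Z_{\bs D}$ be the observed parents of a district $\bs D$ outside $\bs D$. The model consists of the products $\prod_{\bs D}\kappa_{\bs D}(\bs d\mid\bs z_{\bs D})$, where $\kappa_{\bs D}$ ranges over the set $\bs R_{\bs D}$ of kernels generated by $\bs D$ and its hidden parents \citep{evans18}.
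\item[(F2)] On a given box, a bounded number of hidden levels generates everything that arbitrary hidden variables do. Hence the model and the sets $\bs R_{\bs D}$ are compact. This is Proposition~1 of \citet{rgw}, with the observed parents of each node regarded as its input.
\item[(F3)] On a given box, the model is contained in the nested Markov model of $\G^-$ and has the same Zariski closure \citep{evans18}.
\end{enumerate}

\section{Results}

We begin with DAGs without hidden nodes. Every member of $\MM(\G)$ has a density with respect to some product measure, so let $P$ have density $p$ with respect to a product $\lambda$ of probability measures. As \citet[Theorem~1]{ae} showed in the categorical case, the non-ancestors of $\bs S$ contribute only the CI constraints
\begin{equation}\label{eq:ci}
p(\bs o)=p(\bs a)\prod_{X\in\bs O\setminus\bs A}p(x\mid\pa(X))\qquad\text{almost everywhere.}
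\end{equation}
For the ancestors, selection relaxes the normalisation of each conditional density to an inequality.

\begin{lmm}\label{lmm:sub}
Let $\bs H=\emptyset$. Then $P\in\MM_\rho(\G)$ if and only if \eqref{eq:ci} holds and there are nonnegative functions $f_X$ of $\fa(X)$ such that, almost everywhere,
\begin{equation}\label{eq:sub}
\rho\,p(\bs a)=\prod_{X\in\bs A\cup\bs S}f_X,\qquad
\int f_X\,d\lambda_X\le1\ \ (X\in\bs A),\qquad f_S\le1\ \ (S\in\bs S).
\end{equation}
If $P$ is categorical, the population can be taken to be categorical, with one additional level for each node in $\bs A$.
\end{lmm}

The factors in \eqref{eq:sub} are not identified. The next theorem eliminates them. Expectations are taken under $P$, and we put
\[
\ell(\bs a)=\log p(\bs a)-\sum_{X\in\bs A}\log p(x\mid\pa(X)).
\]

\begin{dfn}[Quasi-density]
For a bounded function $h$ of $\bs a$, let $h_{\bs F}=\E[h\mid\bs F]$. We call $h$ a \emph{quasi-density} if $\E h=1$ and $h_{\bs F}\ge0$ for every ancestral family $\bs F$. The function $h$ itself may be negative. Whenever $h_{\FA(X)}\ge0$, let
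\[
D_X(h)=\E\big[h_{\FA(X)}\log h_{\FA(X)}\big]-\E\big[h_{\PA(X)}\log h_{\PA(X)}\big].
\]
\end{dfn}

\begin{thm}\label{thm:main}
Let $\bs H=\emptyset$ and $0<\rho\le1$. Then $P\in\MM_\rho(\G)$ if and only if
\begin{enumerate}
\item[(i)] the CI constraints \eqref{eq:ci} hold;
\item[(ii)] $p(\bs a)>0$ for $\lambda$-almost every $\bs a$ at which all ancestral families have positive marginal density; and
\item[(iii)] $\ell$ is integrable, and every quasi-density $h$ satisfies
\begin{equation}\label{eq:main}
\E[h\ell]-\sum_{X\in\bs A}D_X(h)\le\log\frac1\rho .
\end{equation}
\end{enumerate}
\end{thm}

In particular, each $P\in\MM(\G)$ has a largest compatible rate $\rho^*(P)$, and $\log(1/\rho^*(P))$ is the supremum of the left-hand side of \eqref{eq:main}.

For categorical $P$, put $\nu=hp$. This is a signed measure of total mass one whose margins over the ancestral families are distributions. Writing $H_\nu$ for conditional entropy computed from those margins, \eqref{eq:main} becomes
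\begin{equation}\label{eq:gibbs}
\sum_{\bs a}\nu(\bs a)\log p(\bs a)+\sum_{X\in\bs A}H_\nu(X\mid\PA(X))\le\log\frac1\rho .
\end{equation}
Adding to $\nu$ arbitrary multiples of a signed measure with zero margins gives the factorisation constraints. When $P$ is positive, the margins of $\nu$ range over all collections of distributions that agree on overlaps, which are known as \emph{no-signalling boxes} \citep{ab}. The constraints under selection are thus indexed by the objects that Bell inequalities are used to test. The corollary below shows that the size of a Bell violation governs how much selection is needed.

\begin{crl}\label{crl:bell}
Let $\bs H=\emptyset$ and $\bs A=\bs O$. On a box $\mathfrak X$, let $b$ be a sum of functions of the ancestral families. Let $b_{\mathrm{cl}}=\max b$, and let $b_{\mathrm{ns}}$ be the maximum of $\sum\nu b$ over the signed measures above. If $p_\beta\propto e^{\beta b}$ with $\beta\ge0$, then
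\[
\big|\log(1/\rho^*(P_\beta))-\beta(b_{\mathrm{ns}}-b_{\mathrm{cl}})\big|\le\log|\mathfrak X| .
\]
\end{crl}

\begin{xmp}\label{xmp:triangle}
Let $\G_1$ have three observed sources, with a selection child for each pair. Let $\G_2$ have edges $O_2\leftarrow O_1\to O_3$ and $O_2\to S\leftarrow O_3$. Both $\CM(\G_1)$ and $\CM(\G_2)$ are the model of no three-way interaction. Let $P$ be positive on $\{0,1\}^3$, and let $\nu$ equal $-1/4$ at $000$ and $111$ and $1/4$ elsewhere. Under $\nu$ every pair of variables disagrees with probability one, which is impossible for a distribution. Inequality \eqref{eq:gibbs} reads
\[
(c\rho)^4\,p_{001}p_{010}p_{100}p_{011}p_{101}p_{110}\le p_{000}p_{111},
\]
with $c=8$ for $\G_1$ and $c=2$ for $\G_2$.
\end{xmp}

\begin{xmp}\label{xmp:gauss}
Let $\G$ be $X\to S\leftarrow Y$, and let $P$ be standard Gaussian with correlation $r\ge0$. By Lemma~\ref{lmm:sub}, rate $\rho$ is possible exactly when $\rho p\le f_Xf_Y$ for functions $f_X$ and $f_Y$ of integral at most one. The Cauchy--Schwarz inequality then gives $\int\sqrt{\rho\,p(x,x+t)}\,dx\le1$ for almost every $t$. Letting $t\to0$ yields $\rho^2\le(1-r)/(1+r)$. Equality is attained when $f_X$ and $f_Y$ are centred Gaussian densities of variance $1+r$.
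\end{xmp}

We now allow hidden nodes and let the rate be unknown.

\begin{dfn}[Selection complex and core]
Join two nodes of $\bs U$ when they lie in a common ancestral family, and call the connected components \emph{blocks}. The \emph{boundary} $\partial\bs B$ of a block $\bs B$ consists of the observed members of the ancestral families that meet $\bs B$. The \emph{selection complex} $\Delta(\G)$ is generated by the boundaries and the fully observed ancestral families. Its node set is $\bs A$.

A node of a complex is \emph{free} if it lies in exactly one maximal face. The \emph{core} $\Gamma(\G)$ is obtained from $\Delta(\G)$ by deleting free nodes one at a time until none remains. Its node set is denoted by $\bs K$.
\end{dfn}

This is the Graham reduction of database theory \citep{beeri}. A free node stays free when other nodes are deleted, so the result does not depend on the order.

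\begin{dfn}[Residual DAG]
The \emph{residual DAG} $\G^\circ$ has no selection. Its nodes are $\bs O$, $\bs H\setminus\bs U$, and one hidden node $U_{\bs B}$ for each block $\bs B$. Its edges are as follows.
\begin{enumerate}
\item The nodes in $\bs K$ form a complete DAG, in any order.
\item The parents of $X\in\bs A\setminus\bs K$ are the other members of its maximal face at the time of its deletion.
\item The parents of $U_{\bs B}$ are $\partial\bs B$.
\item Every other node keeps its parents in $\G$, with the members of each block $\bs B$ replaced by $U_{\bs B}$.
\end{enumerate}
The DAG $\G^*$ is obtained from $\G^\circ$ by removing the edges within $\bs K$ and adding a selection child for each maximal face of $\Gamma(\G)$.
\end{dfn}

The following theorem shows that the core and the mDAG of $\G^\circ$ together represent the model.

\begin{thm}\label{thm:hidden}
For every DAG $\G$ with hidden and selection nodes,
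\[
\CM(\G)=\CM(\G^*)=\{P\in\CM(\G^\circ):P_{\bs K}\in\HM(\Gamma(\G))\},
\]
where $P_{\bs K}$ is the margin over $\bs K$. Moreover, $\MM(\G)$ and $\MM(\G^*)$ have the same closure in total variation.
\end{thm}

It follows that factorisation and nested Markov constraints account for all equality constraints.

\begin{crl}\label{crl:nested}
Fix a box. A polynomial vanishes on all members of $\CM(\G)$ supported in the box if and only if it vanishes on every $P$ that is positive on the box, is nested Markov for $\G^\circ$, and has $P_{\bs K}\in\HM(\Gamma(\G))$.
\end{crl}

\begin{xmp}\label{xmp:hidden}
The DAG $\G$ in Figure~\ref{fig:hidden} has one block, $\{H\}$, with boundary $\{O_2,O_3\}$. The maximal faces of $\Delta(\G)$ are the three pairs in $\{O_1,O_2,O_3\}$, so no node is free. By Theorem~\ref{thm:hidden}, $\CM(\G)$ is defined by two constraints: $O_1$, $O_2$ and $O_3$ have no three-way interaction, and $\{O_4,O_5\}$ is independent of $O_1$ given $\{O_2,O_3\}$.

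In Example~6 of \citet{ae}, one ancestral family contains every observed node, so $\CM(\G)$ is saturated. The resultant found there depends on knowing the numbers of levels.
\end{xmp}

\begin{figure}[htb]
\centering
\begin{tikzpicture}
\node (1) at (1,0) {$O_1$}; \node (2) at (0,-1) {$O_2$}; \node (3) at (2,-1) {$O_3$};
\node (h) at (0,-2) {$H$}; \node (s) at (2,-2) {$S$};
\node (4) at (-0.8,-3) {$O_4$}; \node (5) at (0.8,-3) {$O_5$};
\foreach \x/\y in {1/2,1/3,2/h,h/s,3/s,h/4,h/5} \draw[->] (\x)--(\y);
\end{tikzpicture}
\qquad\qquad
\begin{tikzpicture}
\node (1) at (1.3,0) {$O_1$}; \node (2) at (0,-1) {$O_2$}; \node (3) at (2.6,-1) {$O_3$};
\node (a) at (0,0) {$S_1$}; \node (b) at (2.6,0) {$S_2$}; \node (c) at (1.3,-1) {$S_3$};
\node (h) at (1.3,-2) {$U_{\{H\}}$};
\node (4) at (0.5,-3) {$O_4$}; \node (5) at (2.1,-3) {$O_5$};
\foreach \x/\y in {1/a,2/a,1/b,3/b,2/c,3/c,2/h,3/h,h/4,h/5} \draw[->] (\x)--(\y);
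\end{tikzpicture}
\caption{The DAGs $\G$ (left) and $\G^*$ (right) in Example~\ref{xmp:hidden}.}
\label{fig:hidden}
\end{figure}

The core can be recovered from the model, and this determines the equivalence classes.

\begin{thm}\label{thm:equiv}
Let $\G_1$ and $\G_2$ have the same observed nodes. Then
\[
\CM(\G_1)=\CM(\G_2)\iff\Gamma(\G_1)=\Gamma(\G_2)\ \text{ and }\ \CM(\G_1^\circ)=\CM(\G_2^\circ).
\]
In that case $\MM(\G_1)$ and $\MM(\G_2)$ have the same closure in total variation. In particular, $\CM(\G)$ is the marginal model of some DAG without selection if and only if $\bs K=\emptyset$.
\end{thm}

The maximal faces of the core and the residual DAG are computable in polynomial time. Equivalence under selection and marginalisation therefore reduces in polynomial time to equivalence of mDAGs, which is itself a special case.

Since $\G^*$ has no edges within $\bs K$, no causal relationship between core nodes is implied by the model at an unknown rate. A known rate changes this. Call $\G$ \emph{flat} if no directed path joins two distinct nodes of the same district. All DAGs without hidden nodes are flat, as are Bell scenarios and networks of independent hidden sources such as the triangle. The parents of the selection nodes are unrestricted. Let $P^{\otimes n}$ be the distribution over $\bs O$ in which each variable records its values in $n$ independent draws from $P$.

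\begin{thm}\label{thm:repeat}
Let $\G$ be flat, and let $P\notin\CM(\G^-)$ be a positive categorical distribution. There are $c_1,c_2>0$ such that, for all $n$,
\[
P^{\otimes n}\in\CM_\rho(\G)\implies\rho\le c_1e^{-c_2n}.
\]
Consequently, if $\CM_\rho(\G_1)\subseteq\CM_\rho(\G)$ for some DAG $\G_1$ and some $\rho>0$, then $\CM(\G_1^-)\subseteq\CM(\G^-)$.
\end{thm}

Without hidden nodes, the equivalence classes at a known rate can be given in full. Starting from $\Delta(\G)$, add $\FA(X)$ and its subsets whenever $X\in\bs O$ is not yet a node of the complex and $\PA(X)$ is a face. Denote the final complex by $\overline\Delta(\G)$.

\begin{thm}\label{thm:rate}
Let $\G_1$ and $\G_2$ have the same observed nodes and no hidden nodes, and let $0<\rho<1$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\CM_\rho(\G_1)=\CM_\rho(\G_2)$.
\item[(b)] $\G_1^-$ and $\G_2^-$ are Markov equivalent, and $\overline\Delta(\G_1)=\overline\Delta(\G_2)$.
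\item[(c)] $\MM_\sigma(\G_1)=\MM_\sigma(\G_2)$ for all $0<\sigma\le1$.
\end{enumerate}
\end{thm}

Thus the DAGs in Example~\ref{xmp:triangle} have different models at every known rate. More generally, the model at a known rate determines all compelled ancestors in $\G^-$, in the sense of \citet{ae}. This is a statement about models; a particular distribution may be compatible with several classes.

We end by measuring what is lost by leaving the state spaces unspecified. For a box $\mathfrak X$, let $\CM(\G,\mathfrak X)$ be the set of selected distributions of populations on $\mathfrak X$. This is the model studied by \citet{ae}.

\begin{thm}\label{thm:levels}
Let $\bs H=\emptyset$, and let each node in $\bs A$ have at least $k\ge2$ levels in $\mathfrak X$.
\begin{enumerate}
\item[(a)] Let $\bs A=\bs O$. The finite vectors $(\log q(\bs o,\bs S=1))_{\bs o\in\mathfrak X}$ of populations on $\mathfrak X$ have convex hull
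\[
\{\log(\rho p):0<\rho\le1,\ P\in\CM_\rho(\G)\text{ has support }\mathfrak X\}.
\]
\item[(b)] A test of level $\alpha$ for $\CM(\G,\mathfrak X)$, based on $n$ independent observations, has power at most
\[
\alpha+\tfrac12|\bs A|\,\big(k(1-1/k)^n\big)^{-1/2}
\]
against every $P\in\CM(\G)$ supported in $\mathfrak X$.
\item[(c)] Let $P\in\MM_\rho(\G)$ have a density with respect to a product $\lambda$ of non-atomic measures, and let $0<\varepsilon<1$. Some population with reference measure $\lambda$ has rate at least $(1-\varepsilon)\rho$ and selected distribution within $\varepsilon$ of $P$ in total variation.
\end{enumerate}
\end{thm}

By (a), Theorem~\ref{thm:main} implies every constraint for known levels that is linear in $\log(\rho p)$. For fixed $\G$ and $\delta>0$, the bound in (b) tends to $\alpha$ when $k\to\infty$ and $n\le(1-\delta)k\log k$. The order $k\log k$ cannot be improved.

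\begin{xmp}
Let $\G$ have edges $X\to Z\leftarrow Y$ and $Z\to S$, with levels $1,\dots,k$. Under $P\in\CM(\G)$, let $X=Y$ be uniform on $\{1,2\}$, and let $Z$ be uniform and independent of them. Reject if each level of $Z$ occurs at least $m$ times and each of $(X,Y)=(1,1)$ and $(2,2)$ makes up at least $3/8$ of its first $m$ occurrences.

In any population, $Q(X=Y=1)\,Q(X=Y=2)\le1/16$. Hence, under any member of $\CM(\G,\mathfrak X)$, some level of $Z$ either has probability zero or gives one of the two pairs conditional probability at most $1/4$. By Hoeffding's inequality the test has level $e^{-m/32}$. With $n=2mk$, Hoeffding's and Chernoff's inequalities give power at least $1-2ke^{-m/32}-ke^{-m/4}$ against $P$. Both errors tend to zero for $m=\lceil64\log k\rceil$.
\end{xmp}

\section{Conclusion and future work}

In this work, BN models under selection were characterised for unspecified state spaces. Without hidden nodes, the constraints at each rate were listed in full and interpreted through no-signalling boxes, and the equivalence classes were determined. With hidden nodes and an unknown rate, the categorical model was shown to consist of a hierarchical model on a uniquely determined core, followed by an mDAG model.

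Three problems remain. The exact model for a small, known number of levels has been described here only through its log-convex hull. We do not know whether the last assertion of Theorem~\ref{thm:repeat} holds for DAGs that are not flat. Finally, \eqref{eq:sub} is a geometric program for categorical variables, so $\rho^*$ can be computed by convex optimisation. Using it to rule out DAGs in a structure-learning algorithm will require a study of its sampling behaviour.

\appendix
\section*{Appendix -- proofs}

\begin{proof}[Proof of Lemma~\ref{lmm:sub}]
\emph{Forward direction:} Take a population of rate exactly $\rho$. Then $\rho$ times the selected density is the product of all $q(x\mid\pa(X))$ and all $q(S=1\mid\pa(S))$. Integrating out $\bs O\setminus\bs A$ in reverse topological order gives \eqref{eq:ci} and \eqref{eq:sub} for the reference measures of the population.

Condition \eqref{eq:ci} is a list of CIs, so it does not depend on the reference measures. Dividing each $f_X$, $X\in\bs A$, by the marginal density of $X$ under $P$ gives \eqref{eq:sub} for the product of the univariate margins of $P$. Multiplying by the marginal density with respect to $\lambda_X$ then gives \eqref{eq:sub} for $\lambda$.

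\emph{Reverse direction:} After setting the factors to zero on null sets, their bounds hold everywhere. For each $X\in\bs A$, choose a point $\dagger$ of $\lambda_X$-measure zero and add an atom there. If no parent of $X$ equals $\dagger$, give $X$ density $f_X$ away from $\dagger$ and put the remaining mass at $\dagger$. If some parent equals $\dagger$, set $X=\dagger$. Let $q(S=1\mid\pa(S))$ be zero if a parent equals $\dagger$, and $f_S$ otherwise. Give each $X\in\bs O\setminus\bs A$ the density $p(x\mid\pa(X))$.

Every node of $\bs A$ has a directed path to $\bs S$, so no individual with a value $\dagger$ is selected. On the other configurations, the joint density of $\bs O$ and $\bs S=1$ is $\rho p$. The last assertion follows by taking $\lambda$ to be supported on a box.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $X\in\bs A\cup\bs S$, let $L_X\subseteq L^1(P_{\bs A})$ be the set of integrable functions $g$ of $\fa(X)$ with $\E[e^g\mid\PA(X)]\le1$. For $X\in\bs S$ this means $g\le0$. Let $L=\sum_XL_X$ be the Minkowski sum.

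\emph{Step 1: \eqref{eq:sub} has a solution if and only if (ii) holds and $\ell+\log\rho\in L$.}
Suppose that \eqref{eq:sub} holds. Each $f_X$ is positive $P$-almost surely, and hence $\lambda$-almost everywhere on $\{p(\fa(X))>0\}$. This gives (ii). Put $g_X=\log f_X-\log p(x\mid\pa(X))$ for $X\in\bs A$, and $g_S=\log f_S$. Then
\[
\E[e^{g_X}\mid\PA(X)]\le1,\qquad\sum_Xg_X=\ell+\log\rho .
\]
Since $\E e^{g_X}\le1$ and $\E e^{-\ell}\le1$, the positive parts $g_X^+$ and the negative part $\ell^-$ are integrable. The bound $g_X\ge\log\rho-\ell^--\sum_{Y\ne X}g_Y^+$ then shows that $g_X\in L_X$.

Conversely, let $\ell+\log\rho=\sum_Xg_X$ with $g_X\in L_X$. Define $f_X$ by inverting the formulas above where $p(\fa(X))>0$. Set it to zero elsewhere, and on the $P$-null set of parent values at which its bound fails. The product of the factors equals $\rho p$ almost everywhere on $\{p(\bs a)>0\}$. By (ii), it vanishes almost everywhere on the complement.

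\emph{Step 2: $L$ is convex and closed.}
Each $L_X$ is convex, and it is closed by the conditional Fatou lemma. Suppose that $\sum_Xg_{X,n}\to g$ in $L^1$, with $g_{X,n}\in L_X$. The positive parts $g_{X,n}^+$ are uniformly integrable because $\E e^{g_{X,n}}\le1$. So are the negative parts, because
\[
g_{X,n}^-\le\Big|\sum_Yg_{Y,n}\Big|+\sum_Yg_{Y,n}^+ .
\]
By the Dunford--Pettis theorem, every $g_{X,n}$ converges weakly along a common subsequence. Closed convex sets are weakly closed, so the limits lie in the sets $L_X$. Their sum is $g$.

\emph{Step 3: for bounded $h$, the supremum of $\E[hg]$ over $g\in L_X$ is $D_X(h)$ if $h_{\FA(X)}\ge0$, and is infinite otherwise.}
Write $u=h_{\FA(X)}$ and $v=h_{\PA(X)}$, so that $\E[hg]=\E[ug]$. If $P(u<0)>0$, take $g=-t\one\{u<0\}$ and let $t\to\infty$. Now let $u\ge0$. Then $u=0$ almost surely on $\{v=0\}$, and on $\{v>0\}$ we have
\[
ug\le u\log(u/v)-u+ve^g .
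\]
Since $\E[ve^g]\le\E v=\E u$, it follows that $\E[ug]\le D_X(h)$. The functions $\log((u+\varepsilon)/(v+\varepsilon))$ belong to $L_X$ and approach this bound as $\varepsilon\downarrow0$. Note that $D_S(h)=0$ for $S\in\bs S$.

\emph{Step 4: separation.}
By Steps 2 and 3 and the Hahn--Banach theorem, $\ell+\log\rho\in L$ if and only if $\ell$ is integrable and
\begin{equation}\label{eq:hom}
\E[h\ell]+\E[h]\log\rho\le\sum_{X\in\bs A}D_X(h)
\end{equation}
for all bounded $h$ with $h_{\bs F}\ge0$ on every ancestral family. Such an $h$ has $\E h\ge0$. Both sides are positively homogeneous in $h$, so the cases with $\E h>0$ amount to \eqref{eq:main}. If $\E h=0$, then every $h_{\bs F}$ vanishes, and $1+th$ is a quasi-density with $D_X(1+th)=0$. Applying \eqref{eq:main} to it and letting $t\to\infty$ gives \eqref{eq:hom}. The theorem now follows from Step 1 and Lemma~\ref{lmm:sub}.
\end{proof}

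\begin{proof}[Proof of Corollary~\ref{crl:bell}]
Conditions (i) and (ii) hold. The left-hand side of \eqref{eq:gibbs} is $\beta\sum\nu b+\sum_XH_\nu(X\mid\PA(X))-\log\sum e^{\beta b}$. Both the entropy term and $\log\sum e^{\beta b}-\beta b_{\mathrm{cl}}$ lie in $[0,\log|\mathfrak X|]$. Take the supremum over $\nu$.
\end{proof}

A \emph{residual kernel} is a conditional distribution of $\bs O\setminus\bs A$ given $\bs A$ obtained by assigning categorical conditional distributions to the nodes of $\G^\circ$ outside $\bs A$ and summing out the hidden nodes.

\begin{lmm}\label{lmm:split}
$P\in\CM(\G)$ if and only if $P$ is the product of a member of $\HM(\Delta(\G))$ and a residual kernel.
\end{lmm}

\begin{proof}
\emph{Forward direction:} The probability $q(\bs a,\bs u,\bs S=1)$ has one factor for each ancestral family, and each family meets at most one block. The factors meeting a block $\bs B$ multiply to a function of $\bs b$ and of the value $\bs y$ of $\partial\bs B$. Write this function as $\phi_{\bs B}(\bs y)\kappa_{\bs B}(\bs b\mid\bs y)$, with $\kappa_{\bs B}$ a conditional distribution. The functions $\phi_{\bs B}$ and the fully observed factors define a member of $\HM(\Delta(\G))$. Taking $U_{\bs B}=\bs B$, the $\kappa_{\bs B}$ and the conditional distributions of the non-ancestors define a residual kernel.

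\emph{Reverse direction:} Write the hierarchical distribution with one factor for each fully observed ancestral family and one factor $\phi_{\bs B}$ for each boundary. Let $\kappa_{\bs B}(u\mid\bs y)$ be the conditional distribution of $U_{\bs B}$. Give every node of $\bs B$ the pairs $(u,\bs y)$ as its levels. To each ancestral family meeting $\bs B$, attach the indicator that its hidden members share one value $(u,\bs y)$ and that its observed members agree with $\bs y$. Multiply one of these indicators by $\phi_{\bs B}(\bs y)\kappa_{\bs B}(u\mid\bs y)$.

Since $\bs B$ is connected, the indicators force a common value $(u,\bs y)$ on $\bs B$, with $\bs y$ equal to the value of $\partial\bs B$. Under the product of all factors, $\bs A$ therefore has the required distribution. Given $\bs A$, the values $u$ of the blocks are independent with distributions $\kappa_{\bs B}$. Let each non-ancestor read $U_{\bs B}$ from one of its parents in $\bs B$. After multiplication by small constants, the factors satisfy the bounds in \eqref{eq:sub}. Lemma~\ref{lmm:sub}, applied with the hidden nodes treated as observed, provides the population.
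\end{proof}

\begin{lmm}\label{lmm:histogram}
If $\CM(\G_1)\subseteq\CM(\G_2)$, then $\MM(\G_1)$ is contained in the total-variation closure of $\MM(\G_2)$.
\end{lmm}

\begin{proof}
Take a population for $\G_1$ of positive rate, and increasing finite partitions of $\mathbb R$ that generate the Borel sets. Average each conditional density and each selection probability over products of cells, using the reference measures. The averages again define populations, and they converge almost everywhere by the martingale convergence theorem. By Scheff\'e's lemma the populations converge in total variation, and hence so do the selected distributions.

In an averaged population, the cells form a categorical population. Given the cells, each variable is drawn independently from $\lambda_X$ conditioned on its cell. The selected distribution of the observed cells lies in $\CM(\G_1)$, so it has a categorical population for $\G_2$. In that population, replace each observed level that is a cell of positive measure by a draw from the cell. Place the other levels at distinct $\lambda_X$-null points, removed from the cells. Each level can be read from the new value, so the result is a population for $\G_2$. It has the same selected distribution as the averaged population.
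\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hidden}]
Let $X$ be free in a complex $\Delta$, with maximal face $\bs F$, and let $\Delta-X$ be the result of deleting it. All factors involving $X$ combine into one function of $\bs f$. This function is a conditional distribution of $X$ times a function of the face $\bs F\setminus\{X\}$. Hence
\begin{equation}\label{eq:peel}
\HM(\Delta)=\{p'\cdot\kappa(x\mid\bs f\setminus x):P'\in\HM(\Delta-X),\ \kappa\text{ a conditional distribution}\}.
\end{equation}
Applying \eqref{eq:peel} along the reduction of $\Delta(\G)$ turns Lemma~\ref{lmm:split} into the stated description of $\CM(\G)$. In $\G^*$ there are no blocks, the selection complex is $\Gamma(\G)$, and the nodes outside $\bs K$ have the same parents as in $\G^\circ$. Lemma~\ref{lmm:split} therefore gives the same description of $\CM(\G^*)$. The last assertion follows from Lemma~\ref{lmm:histogram}.
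\end{proof}

\begin{proof}[Proof of Corollary~\ref{crl:nested}]
Perturbing the factors and conditional distributions in Theorem~\ref{thm:hidden} shows that positive distributions on the box are dense in the parts of $\CM(\G)$ and $\CM(\G^\circ)$ supported in it. Together with the inclusion in (F3), this proves the reverse direction.

For the forward direction, let the polynomial $\psi$ vanish on $\CM(\G)$, and let $P$ be as in the statement. For every positive $Q\in\CM(\G^\circ)$, the distribution $p(\bs k)q(\bs o\setminus\bs k\mid\bs k)$ belongs to $\CM(\G)$. The value of $\psi$ at this distribution is a rational function of $q$ whose denominator is a product of margins $q(\bs k)$. Its numerator vanishes on $\CM(\G^\circ)$, and hence on the nested Markov model by (F3). Taking $Q=P$ gives $\psi(p)=0$.
\end{proof}

To \emph{reweight} a distribution on $\bs F\subseteq\bs O$ is to multiply it by a $[0,1]$-valued function of $\bs f$ with positive mean and to normalise. Let $\overline{\CM}(\G)$ be the total-variation closure of $\CM(\G)$ among categorical distributions. Let $\Theta(\G)$ be the complex of all $\bs F$ such that $\overline{\CM}(\G)$ is stable under reweighting on $\bs F$. It depends only on $\overline{\CM}(\G)$. For a collection $\Phi$ of subsets of $\bs O$, let $\G+\Phi$ be $\G$ with a new selection child for each member of $\Phi$.

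\begin{lmm}\label{lmm:stab}
The nodes of $\Theta(\G)$ outside $\bs A$ can be listed as $X_1,\dots,X_r$ so that the complexes $\Delta_i=\Delta(\G+\{\{X_1\},\dots,\{X_i\}\})$, $0\le i\le r$, have the following properties: $\Delta_r=\Theta(\G)$, and for $i\ge1$ the node $X_i$ is free in $\Delta_i$ and $\Delta_i-X_i=\Delta_{i-1}$.
\end{lmm}

\begin{proof}
First, the closure of $\HM(\Delta)$ determines $\Delta$. Consider the configurations with values in $\{0,1\}$ on $\bs F$ and with value $0$ elsewhere. If $\bs F$ is not a face, the products of $p$ over those of even and of odd parity agree on $\HM(\Delta)$, since every factor contributes equally to both. They also agree on the closure. If $\bs F$ is a nonempty face, they differ for the distribution proportional to $1+\one\{\bs f=0\}$ on the binary box.

Write $\Theta=\Theta(\G)$. For $\Phi\subseteq\Theta$, the members of $\CM(\G+\Phi)$ are successive reweightings of members of $\CM(\G)$. Hence
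\begin{equation}\label{eq:same}
\overline{\CM}(\G+\Phi)=\overline{\CM}(\G).
\end{equation}
Lemma~\ref{lmm:split} and the continuity of reweighting give $\Delta(\G')\subseteq\Theta(\G')$ for every DAG $\G'$. Thus $\Theta\subseteq\Delta(\G+\Theta)\subseteq\Theta(\G+\Theta)=\Theta$. In particular, the node set of $\Theta$ contains $\bs A$ and all of its own observed ancestors.

List its members outside $\bs A$ in topological order. In the DAG defining $\Delta_i$, the observed ancestors of the selection nodes are $\bs A_i=\bs A\cup\{X_1,\dots,X_i\}$. The only ancestral families containing $X_i$ are $\FA(X_i)$ and $\{X_i\}$, so $X_i$ is free in $\Delta_i$.

By \eqref{eq:same} and Lemma~\ref{lmm:split}, $\HM(\Delta_i)$ has the same closure as the set of margins of $\CM(\G)$ over $\bs A_i$. For $i=r$, so does $\HM(\Theta)$, which gives $\Delta_r=\Theta$. Summing out $X_i$ and using \eqref{eq:peel}, we find that $\HM(\Delta_i-X_i)$ and $\HM(\Delta_{i-1})$ have the same closure. These two complexes are therefore equal.
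\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
\emph{Forward direction:} By Lemma~\ref{lmm:stab}, $\Delta(\G)$ arises from $\Theta(\G)$ by deleting free nodes. Thus $\Gamma(\G)$ is the result of the Graham reduction of $\Theta(\G)$, and it is determined by $\CM(\G)$.

By Theorem~\ref{thm:hidden}, $\CM(\G^\circ)$ is the set of reweightings on $\bs K$ of members of $\CM(\G)$. Indeed, the margin over $\bs K$ is unrestricted in $\CM(\G^\circ)$, and any such margin is a reweighting of a uniform distribution on a box, which lies in $\HM(\Gamma(\G))$. Hence $\CM(\G^\circ)$ is also determined by $\CM(\G)$.

\emph{Reverse direction:} This follows from Theorem~\ref{thm:hidden}.

The assertion about closures follows from Lemma~\ref{lmm:histogram}. Finally, a DAG without selection has $\bs K=\emptyset$, and $\bs K=\emptyset$ implies $\CM(\G)=\CM(\G^\circ)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:repeat}]
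Let $P^{\otimes n}\in\CM_\rho(\G)$. The observed margin $Q\in\CM(\G^-)$ of the population satisfies $q\ge\rho p^{\otimes n}$. We work in the canonical DAG of (F1).

\emph{Step 1: reduction to one district.}
If $\bs X$ and $\bs Y$ are independent given $\bs Z$ under $Q$, the chain rule for the Kullback--Leibler divergence bounds the conditional mutual information:
\[
n\,I_P(\bs X;\bs Y\mid\bs Z)\le\mathrm{KL}(P^{\otimes n}\,\|\,Q)\le\log(1/\rho).
\]
We may therefore assume that $P$ satisfies every CI that holds throughout $\CM(\G^-)$.

Fix a topological order. For $X$ in a district $\bs D$, let $\bs W_X$ consist of the earlier members of $\bs D$, their observed parents, and the observed parents of $X$. By (F1), applied to initial segments of the order, $X$ is independent of its other observed predecessors given $\bs W_X$ throughout the model. By flatness, $\bs Z_{\bs D}$ contains no descendant of $\bs D$, so $\kappa_{\bs D}$ is the conditional distribution of $\bs D$ given $\bs Z_{\bs D}$. Hence $X$ is also independent of the rest of $\bs Z_{\bs D}$ given $\bs W_X$. Both statements hold for $P$, so
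\[
p(\bs o)=\prod_Xp(x\mid\bs w_X)=\prod_{\bs D}p(\bs d\mid\bs z_{\bs D}).
\]
By (F1) and (F2), there is a district $\bs D$ for which $\kappa=p(\bs d\mid\bs z_{\bs D})$ is at Euclidean distance $\delta>0$ from $\bs R_{\bs D}$. Write $\bs Z_{\bs D}=(Z_1,\dots,Z_r)$. Let $\pi$ be its distribution under $P$, on the box $\mathfrak Z=\prod_j\{1,\dots,k_j\}$.

\emph{Step 2: an acceptance function.}
Represent the kernel of $\bs D$ under $Q$ as the distribution of $\xi(U,z)$. Here $U=(U_1,\dots,U_m)$ lists the independent hidden parents of $\bs D$ and one private noise variable for each node. Each component of $\xi$ depends only on the sources and the observed parents of its node. By flatness, those parents all lie in $\bs Z_{\bs D}$. For $z\in\mathfrak Z^n$, put
\[
w(u,z)=\min\{1,\kappa^{\otimes n}(d\mid z)/q(d\mid z)\},\qquad d=\xi(u,z),
\]
where $\kappa^{\otimes n}(d\mid z)=0$ unless $d$ is an $n$-tuple of values of $\bs D$ under $P$. Then
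\begin{equation}\label{eq:dom}
\E\big[w(U,z)\one\{\xi(U,z)=d\}\big]\le\kappa^{\otimes n}(d\mid z)\qquad\text{for all }d.
\end{equation}
By Markov's inequality, $q(z)\le2\pi^{\otimes n}(z)$ on a set of $\pi^{\otimes n}$-probability at least $1/2$. On that set, $q(d\mid z)\ge(\rho/2)\kappa^{\otimes n}(d\mid z)$. Thus $\E\,w(U,Z)\ge\rho/4$ when $Z\sim\pi^{\otimes n}$ is independent of $U$.

\emph{Step 3: copies.}
Since $\pi$ is positive, it is a mixture, with positive weights, of the uniform distribution and some distribution $\pi'$. For each position $t\le n$, independently choose a mixture component, and draw the value at $t$ if the choice is $\pi'$. Let $\omega$ record these choices and values. Filling the remaining positions uniformly gives $Z\sim\pi^{\otimes n}$, with $Z_1,\dots,Z_r$ independent given $\omega$.

Given $\omega$, independently draw copies $Z_j^1,\dots,Z_j^{k_j}$ of each $Z_j$ and copies $U_i^1,\dots,U_i^N$ of each $U_i$. For $a\in\{1,\dots,N\}^m$ and $b\in\mathfrak Z$, write $U^a=(U_i^{a_i})_i$ and $Z^b=(Z_j^{b_j})_j$. Put
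\[
W=\prod_{a,b}w(U^a,Z^b),\qquad M=N^m|\mathfrak Z| .
\]
Applying Jensen's inequality to one copied variable at a time, and then to $\omega$, gives $\E W\ge(\rho/4)^M$.

Let $J$ be the set of positions $t$ at which $Z_j^i$ has value $i$ for all $j$ and $i$. The positions belong to $J$ independently, with a probability $\tau>0$ that does not depend on $n$ or $N$. For $t\in J$, the value of $Z^b$ at $t$ is $b$. If $W>0$ and $t\in J$, then
\[
\kappa_t(\bs d\mid b)=N^{-m}\,\#\{a:\xi(U^a,Z^b)_t=\bs d\}
\]
belongs to $\bs R_{\bs D}$. Its sources are the independent uniform indices $a_i$.

\emph{Step 4: concentration.}
Let $\eta_t(a,b)$ be the indicator vector of $\xi(U^a,Z^b)_t$ minus $\kappa(\cdot\mid b)$. Set it to zero if $\xi(U^a,Z^b)$ is not an $n$-tuple of the required kind. Its squared norm is at most $2$. Put
\[
Y(a,a',b)=\sum_{t\in J}\langle\eta_t(a,b),\eta_t(a',b)\rangle .
\]
Call $a$ and $a'$ \emph{disjoint} if they differ in every coordinate. For such a pair, condition on $U^{a'}$ and on all copies of the $Z_j$; this leaves the distribution of $U^a$ unchanged. If $\xi(U^a,Z^b)$ were drawn from $\kappa^{\otimes n}(\cdot\mid Z^b)$, the terms of $Y$ would be independent, centred and in $[-2,2]$. Since $W\le w(U^a,Z^b)$, inequality \eqref{eq:dom} and Hoeffding's inequality give, for $\gamma>0$,
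\[
\E\big[W\one\{Y(a,a',b)>\gamma n\}\big]\le e^{-\gamma^2n/8}.
\]
Also $W\le1$, and $|J|<\tau n/2$ with probability at most $e^{-\tau^2n/2}$.

Choose $\gamma$ and $N$, independently of $n$, such that $|\mathfrak Z|(2\gamma/\tau+2m/N)<\delta^2$. Suppose that
\begin{equation}\label{eq:contra}
(\rho/4)^M>M^2e^{-\gamma^2n/8}+e^{-\tau^2n/2}.
\end{equation}
Then some outcome has $W>0$, $|J|\ge\tau n/2$, and $Y(a,a',b)\le\gamma n$ for all $b$ and all disjoint pairs. At most a fraction $m/N$ of the pairs are not disjoint, and these have $Y\le2|J|$. For this outcome,
\[
\frac1{|J|}\sum_{t\in J}\|\kappa_t-\kappa\|^2
=\sum_b\frac1{N^{2m}}\sum_{a,a'}\frac{Y(a,a',b)}{|J|}
\le|\mathfrak Z|\Big(\frac{2\gamma}\tau+\frac{2m}N\Big)<\delta^2 .
\]
This contradicts the definition of $\delta$. Hence \eqref{eq:contra} fails, which proves the exponential bound.

For the last assertion, let $P\in\CM(\G_1^-)$ be positive. Then $P^{\otimes n}\in\CM(\G_1^-)\subseteq\CM_\rho(\G_1)\subseteq\CM_\rho(\G)$ for all $n$, so $P\in\CM(\G^-)$. On each box the positive members of $\CM(\G_1^-)$ are dense, and (F2) completes the proof.
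\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
We first show that, when $\bs H=\emptyset$,
\begin{equation}\label{eq:sat}
\MM_\sigma(\G+\overline\Delta(\G))=\MM_\sigma(\G)\quad\text{for all }\sigma,\qquad\text{and}\qquad\Theta(\G)=\overline\Delta(\G).
\end{equation}
In the first equality, the right-hand side is clearly contained in the left. Conversely, take a population for $\G+\overline\Delta(\G)$ of rate $\sigma$. Absorb each new selection probability into the factor of a family that generates $\overline\Delta(\G)$ and contains its parent set. Now take the nodes $X$ added in the construction of $\overline\Delta(\G)$, in reverse order. The factor of $X$ is a conditional density times a $[0,1]$-valued function of $\pa(X)$. Absorb that function into the factor of a family that contains $\PA(X)$ and was present before $X$ was added. At the end, \eqref{eq:ci} and \eqref{eq:sub} hold for $\G$ at rate $\sigma$, and Lemma~\ref{lmm:sub} applies.

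The first equality gives $\overline\Delta(\G)\subseteq\Theta(\G)$. In Lemma~\ref{lmm:stab}, $\Delta_i$ is generated by $\Delta_{i-1}$ and $\FA(X_i)$, and $\PA(X_i)\in\Delta_i-X_i=\Delta_{i-1}$. By induction, $\Theta(\G)\subseteq\overline\Delta(\G)$. This proves \eqref{eq:sat}.

\emph{(b) implies (c):} By \eqref{eq:sat}, $P\in\MM_\sigma(\G)$ exactly when $\sigma p$ is a density that factorises according to $\G^-$, multiplied by $[0,1]$-valued functions of the faces of $\overline\Delta(\G)$. Markov equivalent DAGs have the same factorising densities.

\emph{(c) implies (a):} By Lemma~\ref{lmm:sub}, $\CM_\rho(\G)$ consists of the categorical members of $\MM_\rho(\G)$.

\emph{(a) implies (b):} Theorem~\ref{thm:repeat} gives $\CM(\G_1^-)=\CM(\G_2^-)$, so these DAGs are Markov equivalent. Let $P\in\CM(\G_1)$. On a box containing its support, write $p$ as a product of factors $f_X$ for $X\in\bs A\cup\bs S$ and conditional distributions $\kappa_X$ for $X\in\bs O\setminus\bs A$. With $k_X$ the number of levels of $X$, define
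\[
p_t\propto\prod_{X\in\bs A\cup\bs S}(1-t+tf_X)\prod_{X\in\bs O\setminus\bs A}\Big(\frac{1-t}{k_X}+t\kappa_X\Big),\qquad0\le t<1 .
\]
Scale each factor in the first product by the largest constant allowed by the bounds in \eqref{eq:sub}. The total mass then tends to one as $t\to0$. Hence $P_t\in\CM_\rho(\G_1)\subseteq\CM(\G_2)$ for small $t$.

Among positive distributions on the box, $\CM(\G_2)$ is defined by polynomial equations: those of \eqref{eq:ci}, and the binomials that define a log-linear model. As $p_t$ is rational in $t$, these equations hold for all $t<1$. Letting $t\to1$ gives $P\in\overline{\CM}(\G_2)$. By symmetry $\overline{\CM}(\G_1)=\overline{\CM}(\G_2)$, and \eqref{eq:sat} gives $\overline\Delta(\G_1)=\overline\Delta(\G_2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:levels}]
(a) In dimension at least two, the convex hull of $\{\theta:\sum_je^{\theta_j}=1\}$ is $\{\theta:\sum_je^{\theta_j}\le1\}$. Indeed, the second set is convex, and every line in the direction $(1,-1,0,\dots,0)$ meets it in a bounded set. Convex hulls commute with Cartesian products and linear maps. Taking the convex hull therefore replaces each normalisation by the inequality in \eqref{eq:sub}, and Lemma~\ref{lmm:sub} applies.

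(b) Put $\mu=k(1-1/k)^n$. Fix $X\in\bs A$, let $p_j=P(X=j)$, and let $V$ be the number of levels of $X$ absent from the sample. By convexity, $\E V=\sum_j(1-p_j)^n\ge\mu$. The absences are negatively correlated, so $\operatorname{Var}V\le\E V$.

Mix the distributions of samples from $P(\cdot\mid X\ne j)$ with weights $(1-p_j)^n/\E V$. The mixture has density $V/\E V$ with respect to the distribution of a sample from $P$. The two are therefore within $\frac12\mu^{-1/2}$ in total variation. Each $P(\cdot\mid X\ne j)$ lies in $\CM(\G)$ and leaves a level of $X$ unused.

Repeat this for the other nodes of $\bs A$. The resulting mixture is within $\frac12|\bs A|\mu^{-1/2}$ of the original, and each of its components leaves a level of every node in $\bs A$ unused. Those levels can serve as $\dagger$ in the proof of Lemma~\ref{lmm:sub}. Hence the components lie in $\CM(\G,\mathfrak X)$, and the test rejects with probability at most $\alpha$ under the mixture.

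(c) For each $X\in\bs A$, choose a set $N_X$ with $\lambda_X(N_X)>0$ and $P(X\in N_X)\le\varepsilon/|\bs A|$. Set $f_X$ to zero for $x\in N_X$, and use $N_X$ in place of $\dagger$ in the proof of Lemma~\ref{lmm:sub}. The selected distribution is $P$ conditioned on an event of probability at least $1-\varepsilon$, and the rate is $\rho$ times that probability.
\end{proof}

\end{document}
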